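# THE REPLICA SYMMETRIC SOLUTION OF THE HOPFIELD MODEL WITH SPATIALLY CORRELATED PATTERNS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the Hopfield model with $M\sim\alpha N$ patterns that are independent copies of a centred, stationary, weakly dependent $\pm1$ field on $\mathbb Z^d$. An example is the Ising ferromagnet at any temperature above the critical one. Let $\beta>1$ and $0<\alpha\le c_0m_*^4/\ln(e\beta)$, where $m_*$ is the Curie–Weiss magnetization and $c_0>0$ depends on the law of the field. We prove that 1) the free energy and the overlaps converge almost surely to a replica symmetric solution, which is expressed through a random field Ising model with self-consistent couplings; 2) each retrieval state, seen from a uniformly chosen site, converges in law to the Gibbs measure of that model; and 3) propagation of chaos holds if and only if the entries of a pattern are uncorrelated. For independent entries one recovers the theorems of Talagrand and of Bovier and Gayrard on the solution of Amit, Gutfreund and Sompolinsky.

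## Table of Contents

1. Introduction
2. The model and the replica symmetric equations
3. Analysis of the effective model
4. Bounds on the pattern matrix
5. Localization of the Gibbs measures
6. Interpolation for gaussian patterns
7. Comparison with gaussian patterns
8. The replica symmetric solution and limiting Gibbs measures

References

## 1. Introduction

The Hopfield model [FP, Ho] stores $M$ patterns in the couplings of $N$ Ising spins. For $M\sim\alpha N$, Amit, Gutfreund and Sompolinsky [AGS] predicted that at low temperature and small $\alpha$ the Gibbs measure splits into retrieval states, one for each pattern and sign. In such a state the spins should behave like independent variables in gaussian fields, with parameters fixed by three "replica symmetric" equations.

Pastur, Shcherbina and Tirozzi [PST] derived these equations under a self-averaging assumption, and Talagrand [T1] gave the first unconditional proof. Bovier and Gayrard ([BG1], Theorems 8.5 and 8.15; see also [BG2]) found a proof based on convexity. They also showed that a retrieval state converges in law to a random product measure ("propagation of chaos"). They need $\alpha/m_*^4$ and $\alpha\beta$ to be small, where $m_*$ is the positive solution of $m_*=\tanh\beta m_*$. Talagrand [T2, T3] later reached a region of the form

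$$\beta>1,\qquad 0<\alpha\le c_0\,\frac{m_*^4}{\ln(e\beta)},\tag{1.1}$$

and also described the fluctuations. Very recently the free energy was determined for all $\alpha$ and $\beta$, for Bernoulli patterns in [ABCHIM] and for gaussian ones in [ABCHIM, CCM].

All these results assume that the entries of a pattern are independent. Patterns with spatial structure are a standard variant of the model ([BG1], Section 2.6.4). They have been studied in physics [SW, DI], and there are rigorous bounds on their storage capacity [Lö]. We know of no rigorous determination of the free energy or of the Gibbs states for such patterns when $\alpha>0$. There are two obstacles. The cavity method removes one site and needs its pattern entries to be independent of the rest. Moreover, if $\Sigma$ is the covariance of a pattern, the Hebb coupling of two sites $x,y$ has mean close to $\alpha\Sigma(x-y)$. Thus the mean field model contains a short range interaction of order one.

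Here we remove the assumption of independence from the theorems of [BG1], in a region of the form (1.1). We ask only that the field generating the patterns be centred and stationary, have gaussian concentration and summable covariance, and obey a central limit theorem. The constant $c_0$ depends on the field. The single spin of [AGS] is then replaced by an Ising model on $\mathbb Z^d$, with couplings $u\Sigma(x-y)$ and a gaussian field of covariance $a\Sigma$. The numbers $a$, $u$ and the retrieval overlap $m$ solve the equations (2.6). This model gives the free energy and the overlaps (Theorem 8.1) and the local limit of every retrieval state (Theorem 8.2). At the end of [BG1] it is suggested that replica symmetry and propagation of chaos may always occur together. For correlated patterns the first holds in (1.1) and the second fails (Corollary 8.3).

The proof uses neither the cavity method in $N$ nor the Brascamp–Lieb inequalities. For gaussian patterns we combine an interpolation of the type used in [BGG] with the quadratic replica coupling of Guerra and Toninelli [GT]. The closest precedent is the work of Comets, Guerra and Toninelli [CGT]. They expressed the pressure of a Sherrington–Kirkpatrick model with an added lattice interaction through a random field Ising model, at high temperature. In our case the short range interaction is generated by the disorder, the temperature is low, and the error terms have no sign. We control them with the entropy inequality, which also carries exponentially rare events along the interpolation. To pass to the true patterns we cut off large overlaps, as is done for independent entries in [ABCHIM], and replace one pattern at a time, using only a central limit theorem as in [MS].

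Section 2 defines the model and the equations, and Section 3 solves them. Sections 4 and 5 contain the a priori estimates. Section 6 treats gaussian patterns and Section 7 returns to the true ones. The main theorems are stated and proved in Section 8.

We do not optimize $c_0$, and we say nothing about the model outside (1.1), rates of convergence, or the law of the local fields. For dependent entries, local limits are taken around a uniformly chosen site rather than a fixed one.

## 2. The model and the replica symmetric equations

### 2.1. The patterns

Let $\eta=(\eta_x)_{x\in\mathbb Z^d}$ be a stationary field with values $\pm1$, mean zero and covariance $\Sigma(x)=\mathbb E\eta_0\eta_x$. Put $\Lambda=\{1,\dots,n\}^d$ and $N=n^d$. We also write $\Sigma$ for the matrix $(\Sigma(x-y))_{x,y\in\Lambda}$. Let $\delta_x(f)$ be the largest change of a function $f$ under a flip of the coordinate $x$. We assume that for some $K<\infty$:

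- **(H1)** $\mathbb Ee^{f(\eta)-\mathbb Ef(\eta)}\le\exp\big(\frac K8\sum_x\delta_x(f)^2\big)$ for every local function $f$.
- **(H2)** $\sum_x|\Sigma(x)|\le K$.
- **(H3)** For every $L$, $\mathbb Ee^{i(t,\eta)/\sqrt N}-e^{-(t,\Sigma t)/2N}\to0$ uniformly in $t\in[-L,L]^\Lambda$.

In particular $K\ge1$, $\|\Sigma\|\le K$ and

$$\mathbb Ee^{(t,\eta)}\le e^{K\|t\|^2/2}.\tag{2.1}$$

**Lemma 2.1.** *Suppose that there is a summable $\Gamma\ge0$ such that, for all local $f$, finite $V$ and $x\notin V$,*

$$\big|\mathbb E[f\mid\eta_V,\eta_x=1]-\mathbb E[f\mid\eta_V,\eta_x=-1]\big|\le\sum_y\Gamma(y-x)\delta_y(f).$$

*Then (H1)–(H3) hold with $K=(\sum_x\Gamma(x))^2$.*

**Proof.** As in [CCKR], reveal the coordinates one at a time. Given the past, the martingale increment of $f$ at $x$ takes two values that differ by at most $\sum_y\Gamma(y-x)\delta_y(f)$. The inequalities of Hoeffding and Young give (H1). Orthogonality of the increments gives

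$$|\mathrm{Cov}(f,f')|\le\tfrac14\sum_{y,y'}\tilde\Gamma(y-y')\delta_y(f)\delta_{y'}(f'),\qquad\tilde\Gamma(y)=\sum_x\Gamma(x)\Gamma(x+y),$$

and hence (H2).

For (H3) we follow [N1] and cut $\Lambda$ into cubes of side $\ell$. If the cubes are made independent, the characteristic function and the variance of $(t,\eta)/\sqrt N$ change by at most a constant times $L^2N^{-1}\sum\tilde\Gamma(y-y')$. Here the sum is over pairs in different cubes, so the bound is small for large $\ell$. For independent cubes, Lindeberg's theorem applies. ∎

**Examples.** The lemma covers independent signs. By Dobrushin's comparison theorem ([Geo], Theorem 8.20), it covers all stationary, flip symmetric Gibbs fields that satisfy Dobrushin's condition.

It also covers the nearest neighbour Ising ferromagnet in zero field at *every* temperature above the critical one. Indeed, the inequality of [DSS] gives

$$\mathbb E[\eta_y\mid\eta_V,\eta_x=1]-\mathbb E[\eta_y\mid\eta_V,\eta_x=-1]\le2\Sigma(y-x).$$

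By monotone coupling we may then take $\Gamma=\Sigma$, which is summable by [ABF]. For $d=1$ these are the symmetric Markov chains with $\Sigma(x)=p^{|x|}$, $0\le p<1$.

### 2.2. Gibbs measures and retrieval states

Let $\xi^1,\dots,\xi^M$ be independent copies of $\eta$ restricted to $\Lambda$, with $M/N\to\alpha$. They are the columns of a matrix $\xi$ with rows $\xi_x$. For $\sigma\in\{-1,1\}^\Lambda$ set

$$m_N(\sigma)=\frac{\xi^T\sigma}N,\qquad H_N(\sigma)=-\frac N2\|m_N(\sigma)\|^2,\qquad\mathcal G_N(\sigma)=\frac{e^{-\beta H_N(\sigma)}}{Z_N},$$

where $Z_N=\sum_\sigma e^{-\beta H_N(\sigma)}$. Let $\rho=\theta m_*$, with a small constant $\theta$, and let $e^\mu$ be the unit vectors of $\mathbb R^M$. The *retrieval state* $\mathcal G_N^\mu$ is $\mathcal G_N$ conditioned on

$$\mathcal T^\mu=\{\sigma:\|m_N(\sigma)-m_*e^\mu\|\le\rho/2\}.$$

The states on $-\mathcal T^\mu$ are obtained by flipping all spins.

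Let $d_Nz=(\beta N/2\pi)^{M/2}dz$. The Hubbard–Stratonovich weight

$$\exp\Big(-\frac{\beta N}2\|z\|^2+\beta(\sigma,\xi z)\Big)\,d_Nz\tag{2.2}$$

has total mass $Z_N$. After normalization it is the law of $(\sigma,m_N(\sigma)+\zeta)$, where $\sigma$ has law $\mathcal G_N$ and $\zeta$ is an independent centred gaussian vector with covariance $(\beta N)^{-1}\mathbb 1$.

Write $z=(h,y)$ with $h=z_1$, and let $\Xi$ be $\xi$ without its first column. Put

$$I=[m_*-\rho,m_*+\rho],\qquad\mathcal B=\{z:h\in I,\ \|y\|\le\rho\}.$$

Let $Z$ be the mass that (2.2) gives to $\{z\in\mathcal B\}$, and let $\mathcal Q$ be the normalized restriction of (2.2) to this set.

Finally, inserting the series of $\beta=m_*^{-1}\mathrm{artanh}\,m_*$ gives

$$\beta(1-m_*^2)\le1-\tfrac23m_*^2.\tag{2.3}$$

### 2.3. The effective model

Let $g$ be a centred gaussian field with covariance $\Sigma$, independent of $\eta$. The *effective model* with parameters $(h,a,u)$ has, in a finite volume $V$, the weight

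$$\exp\beta\Big[\sum_{x\in V}(h\eta_x+\sqrt a\,g_x)\sigma_x+\frac u2\sum_{x,y\in V}\Sigma(x-y)\sigma_x\sigma_y\Big].\tag{2.4}$$

Let $p(h,a,u)$ be its pressure, the limit of $N^{-1}\mathbb E\ln$ of the partition function in $\Lambda$. The limit exists, because by (H2) the interaction between large cubes is negligible. We consider parameters in

$$\mathcal D=I\times[0,s]^2,\qquad s=16K\alpha/m_*^2 .$$

There the model has almost surely a unique Gibbs measure $\nu=\nu_{h,a,u}$ (Lemma 3.3). Define

$$q=\sum_x\Sigma(x)\,\mathbb E\,\nu(\sigma_0)\nu(\sigma_x),\qquad\chi=\beta\sum_x\Sigma(x)\,\mathbb E\,\mathrm{Cov}_\nu(\sigma_0,\sigma_x).\tag{2.5}$$

The *replica symmetric equations* for $(m,a,u)\in\mathcal D$, with $\nu=\nu_{m,a,u}$, are

$$m=\mathbb E\,\eta_0\nu(\sigma_0),\qquad a=\frac{\alpha q}{(1-\chi)^2},\qquad u=\frac\alpha{1-\chi}.\tag{2.6}$$

To a solution we associate

$$p_{RS}=p(m,a,u)-\frac\beta2m^2-\frac\alpha2\ln(1-\chi)-\frac\chi2(\beta a+u).\tag{2.7}$$

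If $\Sigma(x)=0$ for $x\ne0$, then $\chi=\beta(1-q)$, and (2.6) are the equations of [AGS] with $a=\alpha r$.

### 2.4. Conventions

We assume (H1)–(H3) and (1.1) throughout. Three constants are chosen in this order: $\beta_0$ large, $\theta$ small, $c_0$ small. Each depends only on $K$ and on its predecessors. We distinguish

$$\text{case I: }\beta\le\beta_0,\ \ \epsilon=1;\qquad\qquad\text{case II: }\beta>\beta_0,\ \ \epsilon=\beta^{-4}.$$

In case II, $m_*\ge0.9$. Positive constants $c,C$ depend only on $K$, and in case I also on $\beta_0$. Put $\gamma=\sqrt\alpha/m_*^2$. By (1.1), both $\gamma$ and $\alpha\ln(e\beta)$ are as small as we wish compared to $\theta$. The volume $N$ is always large.

An event is *overwhelming* if its complement has probability $O(N^{-j})$ for every $j$. A random quantity is *negligible* if, for some $c'>0$, it is at most $e^{-c'N}$ on an overwhelming event.

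Let $T_x$ be the lattice shifts. For a local function $F$ of one or several configurations, $\bar F$ is $N^{-1}$ times the sum of those translates of $F$ that are supported in $\Lambda$. A deterministic sequence $\xi^1\in\{-1,1\}^\Lambda$ is *typical* if $\bar F(\xi^1)\to\mathbb EF(\eta)$ for all local $F$. From Section 5.2 to the end of Section 7 the first pattern is frozen to a typical sequence, and only the others are random. We put

$$\mathcal S=\{\sigma:\#\{x:\sigma_x\ne\xi^1_x\}\le\epsilon N\}.$$

In case I this is the whole cube.

## 3. Analysis of the effective model

In case I the couplings of the effective model are weak. In case II they may be strong, but then almost all spins are frozen by the field. A bound by self-avoiding paths, in the spirit of [W], treats both situations at once.

### 3.1. Influence bounds

For $x\neq0$ let $J(x)=\beta s|\Sigma(x)|$. Define

$$e_x=\beta(\rho+\sqrt s\,|g_x|+Ks),\qquad w_x=\sup_{|t|\le e_x}\cosh^{-2}(\beta m_*+t).$$

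A self-avoiding path $(x_0,\dots,x_l)$ with $l\ge1$ and arbitrary steps has the weight $\prod_{j=1}^lJ(x_j-x_{j-1})w_{x_j}$. Let $W_x$ be the total weight of the paths that start at $x$. Let $W_x(f)$ be the same sum with the additional factor $\delta_{x_l}(f)$. These quantities depend only on $g$. Note that $g$ is mixing, since its covariance tends to zero.

**Lemma 3.1.** *In case I, $\|e_0\|_{L^2}\le C\theta m_*$ and $W_0\le C\gamma^2m_*^2$. In case II, $\|w_0\|_{L^2}\le\beta^{-8}$ and $\|W_0\|_{L^2}\le\beta^{-7}$. In both cases $\mathbb E\sum_xW_x(f)<\infty$ for local $f$, and*

$$\beta\,\mathbb E(w_0+W_0)\le1-\tfrac12m_*^2,\qquad\mathbb E(w_0+W_0^2)\le2\epsilon.\tag{3.1}$$

**Proof.** In case I we have $w_x\le1$ and $\sum J\le\beta sK\le C\gamma^2m_*^2$, so the sums over paths are geometric. Moreover,

$$\cosh^{-2}(\beta m_*+t)\le1-m_*^2+2m_*|t|.\tag{3.2}$$

Together with (2.3) this gives (3.1).

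In case II, $w_x\le4e^{-\beta}$ unless $\sqrt s|g_x|>1/4$. Since $\|\Sigma\|\le K$, a union bound over the signs shows that the latter happens at all sites of a finite set $B$ with probability at most $(2e^{-1/(32Ks)})^{|B|}$. As $s\le Cc_0/\ln\beta$, expanding the product gives

$$\mathbb E\prod_{x\in B}w_x^2\le\big(16e^{-2\beta}+2e^{-1/(32Ks)}\big)^{|B|}\le\beta^{-16|B|}.$$

Now sum over paths with Minkowski's inequality, using $\sum J\le\beta/2$. ∎

Call *admissible* a measure (2.4) in a finite volume $V$, with parameters in $\mathcal D$, any configuration $\eta$, and any boundary condition in $[-1,1]^{V^c}$. Conditioning on some of the spins preserves admissibility. Let $\nabla_xf$ be the value of $f$ at $\sigma_x=1$ minus its value at $\sigma_x=-1$.

**Lemma 3.2.** *Let $\nu$ be an admissible measure, or a product of finitely many of them. In the second case sites and paths belong to one of the copies. Then $|\nu(\sigma_x)|\le m_*+e_x$, $\mathrm{Var}_\nu(\sigma_x)\le w_x$ and $\nu(\sigma_x\ne\eta_x)\le w_x$. For every $f$,*

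$$|\mathrm{Cov}_\nu(\sigma_x,f)|\le\tfrac12w_x\big(|\nu(\nabla_xf\mid\sigma_x=1)|+W_x(f)\big).\tag{3.3}$$

*If $\delta=\max_x\delta_x(f)$ and $|\lambda|\delta\le1/2$, then*

$$\ln\nu\big(e^{\lambda(f-\nu(f))}\big)\le\lambda^2\delta^2\sum_x(w_x+W_x^2).\tag{3.4}$$

**Proof.** Given all other spins, $\eta_x\sigma_x$ has mean $\tanh(\beta m_*+t)$ with $|t|\le e_x$. This gives the first three bounds. For the third, note that $\beta m_*+t>0$ whenever $w_x<1$.

Put $d_xf=\nu(f\mid\sigma_x=1)-\nu(f\mid\sigma_x=-1)$. Then $\mathrm{Cov}_\nu(\sigma_x,f)=\frac12\mathrm{Var}_\nu(\sigma_x)\,d_xf$. So (3.3) follows from

$$|d_xf-\nu(\nabla_xf\mid\sigma_x=1)|\le W_x(f).\tag{3.5}$$

We prove (3.5) by induction on the volume $V$, with paths restricted to $V$. Let $f^-$ be $f$ with $\sigma_x$ set to $-1$. The left side is the change in the expectation of $f^-$ on $V\setminus\{x\}$ when the boundary value at $x$ moves from $-1$ to $1$. The derivative with respect to this value is $\sum_y\beta u\Sigma(x-y)\mathrm{Cov}(\sigma_y,f^-)$. By induction, each covariance is at most $\frac12w_y(\delta_y(f)+W_y(f))$ in modulus, with paths in $V\setminus\{x\}$. Integration over $[-1,1]$ gives (3.5).

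For (3.4), reveal the spins one at a time. Given the past, the increment at $x$ takes two values that differ by at most $\delta(1+W_x)$, with probabilities whose product is at most $w_x/4$. If $W_x\le1$, use $e^t\le1+t+t^2$ for $|t|\le1$. If $W_x>1$, use Hoeffding's lemma. ∎

Taking $f=\sum_y\pm\sigma_y$ in (3.3) gives

$$\sum_y|\mathrm{Cov}_\nu(\sigma_x,\sigma_y)|\le w_x+W_x.\tag{3.6}$$

### 3.2. Infinite volume and solution of the equations

**Lemma 3.3.** *Almost surely, the effective model has a unique Gibbs measure $\nu$ for all parameters in $\mathcal D$. Let $F$ be a local function of $\eta$ and of $k$ spin configurations. Then $\mathbb E\nu^{\otimes k}(F)$ is continuous on $\mathcal D$. If $\nu_\Lambda$ is the measure (2.4) in $\Lambda$, with $\eta$ replaced by a typical sequence $\xi^1$, then $\nu_\Lambda^{\otimes k}(\bar F)\to\mathbb E\nu^{\otimes k}(F)$ in $L^1$.*

**Proof.** Interpolate linearly between two boundary conditions and use (3.3). The expectation of a local $f$ in the volume $V$ changes by at most

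$$\sum_{x\in V,\,y\notin V}J(x-y)\big(\delta_x(f)+W_x(f)\big).$$

This bound depends neither on $\eta$ nor on the parameters. By Lemma 3.1 and dominated convergence it tends to zero as $V\uparrow\mathbb Z^d$, almost surely and in $L^1$. Uniqueness and continuity follow.

It also follows that in $\nu_\Lambda^{\otimes k}(\bar F)$ we may compute each term in a cube of fixed large side, with a small error in $L^1$. What remains is a spatial average of a bounded local function of $(\xi^1,g)$. Its mean converges because $\xi^1$ is typical, and its variance tends to zero because $g$ is mixing. ∎

**Proposition 3.4.** *The equations (2.6) have a solution in $\mathcal D$. Every solution in $\mathcal D$ satisfies $|m-m_*|\le C\gamma m_*$, $q\ge0$ and $0\le\chi\le1-m_*^2/2$.*

**Proof.** The numbers $q$ and $\chi$ in (2.5) are non-negative because $\Sigma$ is positive semidefinite. By (3.1) and (3.6), $\chi\le1-m_*^2/2$. By the same bounds, $\mathsf m(h)=\mathbb E\eta_0\nu_{h,a,u}(\sigma_0)$ is Lipschitz in $h$ with constant $1-m_*^2/2$. Also $q\le K\,\mathbb E\min(1,m_*+e_0)^2\le4Km_*^2$.

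We claim that $|\mathsf m(m_*)-m_*|\le C\gamma m_*^3$. Write

$$\mathsf m(m_*)=\mathbb E\nu\big(\tanh(\beta m_*+X)\big),\qquad X=\beta\eta_0\Big(\sqrt a\,g_0+u\sum_{y\ne0}\Sigma(y)\sigma_y\Big).$$

In case II the error is at most $\mathbb E\nu(w_0|X|)\le C\beta^{-7}\sqrt s$. In case I, Taylor's formula and $|\tanh''t|\le2|t|$ bound it by

$$|\mathbb E\nu(X)|+C\,\mathbb E\nu\big(X^2(m_*+|X|)\big)\le C(sm_*+s^{3/2}).$$

Here we used $\mathbb E\eta_0g_0=0$ and $\mathbb E|\nu(\sigma_y)|\le2m_*$. This proves the claim.

Hence $\mathsf m$ has a unique fixed point $h(a,u)$ in $I$. It lies within $2C\gamma m_*$ of $m_*$ and depends continuously on $(a,u)$. Evaluated at $h(a,u)$, the right sides of the last two equations in (2.6) define a continuous map of $[0,s]^2$ into itself. Brouwer's theorem gives a solution. ∎

From now on we fix a solution $(m,a,u)$ and put

$$Q=q+\chi/\beta,\qquad A=a+u/\beta.$$

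Since $A\le2s$, we have

$$(m-m_*)^2+A\le(\rho/10)^2.\tag{3.7}$$

## 4. Bounds on the pattern matrix

The rows of $\xi$ are dependent, so we use only the independence of the columns and (2.1). The arguments are standard [V]. We write $\Xi_B$ for the rows in $B\subset\Lambda$, and $\Xi^S$ for the columns in $S$.

**Lemma 4.1.** *Uniformly in $\xi^1$, the following event is overwhelming:*

$$\Big\|\frac{\xi^T\xi}N-\mathbb 1\Big\|\le C\sqrt\alpha,\qquad\|\Xi_B\|^2\le C\Big(M+|B|\ln\frac{eN}{|B|}\Big)\quad\text{for all }B\neq\emptyset .$$

**Proof.** For unit vectors $v,y$, (2.1) gives $\mathbb P[(v,\Xi y)>t]\le e^{-t^2/2K}$. The norm of a matrix is at most twice the maximum of its bilinear form over $\frac14$-nets, and in dimension $j$ such a net needs at most $9^j$ points. A union bound over the nets and over $B$ proves the second estimate. In the same way, $\|\Xi\|\le C\sqrt N$ and $\|\Xi^T\xi^1\|\le C\sqrt{NM}$.

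Each column has norm $\sqrt N$. Therefore $\|\Xi y\|^2-N\|y\|^2$ is four times the average of $(\Xi^Sy_S,\Xi^{S^c}y_{S^c})$ over all subsets $S$. Condition on $\Xi^{S^c}$, with norm at most $C\sqrt N$. The net argument then gives $\|(\Xi^S)^T\Xi^{S^c}\|\le C\sqrt{NM}$, except with probability $4^{-M}$. A union bound over $S$ finishes the proof. ∎

## 5. Localization of the Gibbs measures

We need three a priori estimates. The first shows that the retrieval states carry all the mass. The second improves the localization at very low temperature. The third excludes that a second pattern acquires a large overlap. We work on the event of Lemma 4.1, where in particular $\|\xi\|^2\le2N$.

### 5.1. Global localization

Let $\mathrm{dist}(z)$ be the distance from $z$ to the set $\{\pm m_*e^\mu:\mu\le M\}$.

**Proposition 5.1.** *The probability of $\{\mathrm{dist}(z)\ge\rho/8\}$ under the normalized weight (2.2) is negligible.*

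**Proof.** Put $\phi(t)=t^2/2-\beta^{-1}\ln\cosh\beta t$. The density of $z$ is proportional to $e^{-\beta N\Phi(z)}$, where

$$\Phi(z)=\frac12\Big(\|z\|^2-\frac{\|\xi z\|^2}N\Big)+\frac1N\sum_x\big[\phi((\xi_x,z))-\phi(m_*)\big].$$

We quote two facts from Section 6 of [BG1], the second being Lemma 6.8 there. With an absolute constant $c$,

$$\phi(t)-\phi(m_*)\ge c\,m_*^2(|t|-m_*)^2,\qquad\mathbb E\big(|(\xi_x,z)|-m_*\big)^2\ge c\,\mathrm{dist}(z)^2 .$$

The second fact involves only one row. Its entries are independent symmetric signs, so the fact applies here.

The bound (H1) extends to independent copies of $\eta$ by successive conditioning. Hence, for a unit vector $v$, the average $N^{-1}\sum_x|(\xi_x,v)|$ exceeds its mean by $t$ with probability at most $e^{-Nt^2/2K}$. Using a net of mesh $\alpha^{1/4}$, we find that on an overwhelming event the excess is at most $C\alpha^{1/4}$ for all $v$. Expanding the squares and using Lemma 4.1, we obtain

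$$\Phi(z)\ge m_*^2\big[c\,\mathrm{dist}(z)^2-C\sqrt\gamma\,(\|z\|^2+m_*^2)\big].$$

For $\mathrm{dist}(z)\ge\rho/8$ this is at least $c\,m_*^2\mathrm{dist}(z)^2$, with a smaller $c$. Therefore

$$\int_{\mathrm{dist}(z)\ge\rho/8}e^{-\beta N\Phi}d_Nz\le2M\,C^Mm_*^{-M}e^{-c\beta N\theta^2m_*^4}.$$

For a lower bound on the full integral, apply Jensen's inequality with a gaussian vector $z$ of mean $m_*e^1$ and covariance $(\beta Nm_*^2)^{-1}\mathbb 1$. The first term of $\Phi$ has mean zero. Each $(\xi_x,z)$ has mean $\pm m_*$ and variance at most $2\gamma^2m_*^2$. Since $\phi''(t)\le\min(1,\beta^3t^2)\le C(m_*^2+t^2)$, the mean of $\Phi$ is at most $C\gamma^2m_*^4$. Thus

$$\int e^{-\beta N\Phi}d_Nz\ge m_*^{-M}e^{-C\beta N\gamma^2m_*^4}.$$

As $M\le2\gamma^2m_*^4N$, the ratio of the two integrals is exponentially small. ∎

### 5.2. Very low temperatures

The next lemma is a version of Newman's energy barrier argument [N2].

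**Lemma 5.2.** *The probability $\mathcal Q(\sigma\notin\mathcal S)$ is negligible.*

**Proof.** Only case II needs a proof. Let $B=\{x:\sigma_x\ne\xi_x^1\}$ and $b=|B|/N$, and let $\xi^1_B$ be $\xi^1$ set to zero outside $B$. Then

$$H_N(\sigma)-H_N(\xi^1)=2N(b-b^2)+\frac2N(\Xi^T\xi^1,\Xi^T\xi^1_B)-\frac2N\|\Xi^T\xi_B^1\|^2 .$$

By Lemma 4.1, the last term is at most $CbN(\alpha+b\ln(e/b))$ in modulus.

The scalar product is a sum of $M-1$ independent terms. By (H2) and (2.1), they have mean at most $K|B|$ in modulus and subexponential norm at most $C\sqrt{N|B|}$. Apply Bernstein's inequality with failure probability $2e^{-2|B|\ln(e/b)}$ and take a union bound. On an overwhelming event, for all $B$ with $b\ge\epsilon$, the middle term is then at most

$$CbN\Big(\alpha+\sqrt{\alpha\ln(e/b)}+\sqrt b\,\ln(e/b)\Big)$$

in modulus. For $b\ge\epsilon$ we have $\alpha\ln(e/b)\le4c_0$. So there is $b_0=b_0(K)>0$ such that $H_N(\sigma)-H_N(\xi^1)\ge|B|$ whenever $\epsilon\le b\le b_0$.

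The weight of $\sigma$ in $Z$ is $e^{-\beta H_N(\sigma)}\mathbb P[m_N(\sigma)+\zeta\in\mathcal B]$. For $\sigma=\xi^1$ the last factor is at least $e^{-\beta N(1-m_*)^2/2-o(N)}\ge e^{-\beta\epsilon N/4}$, because $\|\Xi^T\xi^1\|/N\le\rho/2$ and $1-m_*\le2e^{-\beta}$. Hence

$$\mathcal Q(\epsilon\le b\le b_0)\le e^{\beta\epsilon N/4}\sum_{\epsilon N\le j\le N}(e/\epsilon)^je^{-\beta j}\le Ne^{-\beta\epsilon N/4}.$$

Finally, given $z\in\mathcal B$, the spins are independent with fields $\beta(\xi_x,z)$, and $\|\xi z-m_*\xi^1\|^2\le4\rho^2N$. So at most $25\rho^2N\le b_0N/2$ sites have $\xi_x^1(\xi_x,z)<1/2$. Every other site belongs to $B$ with probability at most $e^{-\beta}\le b_0/4$. By Hoeffding's inequality, $\mathcal Q(b>b_0)$ is exponentially small. ∎

### 5.3. No second pattern condenses

Let $[y]_L$ be $y$ with all coordinates of modulus greater than $L/\sqrt N$ set to zero. Define

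$$\mathcal X=\{(\sigma,z):\sigma\in\mathcal S,\ z\in\mathcal B\},\qquad\mathcal Y=\mathcal X\cap\{\|y-[y]_L\|\le\tau\}.$$

**Proposition 5.3.** *For every $\tau>0$ and all sufficiently large $L$, the probability $\mathcal Q(\mathcal Y^c)$ is negligible.*

**Proof.** Fix a small $\delta>0$ and let $L^2\ge2\rho^2/\delta$. We write $o_\delta$ for numbers that tend to zero with $\delta$ and do not depend on $N$. The coordinates removed in $[y]_L$ lie in a set $S$ of size $\lfloor\delta N\rfloor$, and there are $e^{o_\delta N}$ such sets. By Lemma 5.2 it suffices to bound $\sum_S\mathcal Q(\|y_S\|>\tau,\sigma\in\mathcal S)$. By (2.1) and a net argument we may assume that

$$\|(\Xi^S)^T\xi^1\|\le o_\delta N\quad\text{for all }S.\tag{5.1}$$

Let $Z^S$ and $\langle\cdot\rangle^S$ be the analogues of $Z$ and $\mathcal Q$ with the patterns in $S$ deleted. They do not depend on $\Xi^S$. Let $\mathcal N$ be the centred gaussian law on $\mathbb R^S$ with covariance $(\beta N)^{-1}\mathbb 1$.

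The exponent in (2.2) is $C\beta N$-Lipschitz in $y$ on $\mathcal B$, and $\mathcal N(\|y_S\|^2\le2\delta)\ge1/2$. Restrict $Z$ to such $y_S$, and shrink the other coordinates of $y$ by the factor $1-\sqrt{2\delta}/\rho$. This gives $Z\ge e^{-o_\delta N}Z^S$. With $Y=\Xi^Sy_S$ it follows that

$$\mathcal Q(\|y_S\|>\tau,\sigma\in\mathcal S)\le e^{o_\delta N}\int_{\tau<\|y_S\|\le\rho}\big\langle1_{\mathcal S}\,e^{\beta(\sigma,Y)}\big\rangle^S\,d\mathcal N(y_S).\tag{5.2}$$

We claim that, for a vector valued observable $v$ that does not depend on $\Xi^S$ or $y_S$,

$$\big\langle1_{\mathcal S}\,e^{\beta(\sigma,Y)}\big\rangle^S\le e^{o_\delta N+\frac{\beta N}2\kappa_1\|y_S\|^2}\big\langle1_{\{\|v\|^2\le\kappa_2N\}}e^{\beta(v,Y)}\big\rangle^S,\tag{5.3}$$

where $\kappa_1+\beta K\kappa_2\le1-m_*^2/2$.

In case II, take $v=\sigma-\xi^1$, $\kappa_1=0$ and $\kappa_2=4\epsilon$, and use (5.1).

In case I, put $X=h\xi^1+\Xi^{S^c}y_{S^c}$. Summation over $\sigma$ turns $e^{\beta(\sigma,Y)}$ into $\prod_x\cosh\beta(X_x+Y_x)/\cosh\beta X_x$. We have $\|X-m_*\xi^1\|^2\le4\rho^2N$ and $\|Y\|^2\le2\rho^2N$. So the set

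$$B=\{x:|X_x-m_*\xi^1_x|+|Y_x|>\sqrt\theta\,m_*\}$$

has at most $12\theta N$ points. Apply Taylor's formula, using (3.2) outside $B$ and $\cosh^{-2}\le1$ on $B$. The logarithm of the product is at most

$$\beta\sum_xY_x\tanh\beta X_x+\frac{\beta^2}2\Big[(1-m_*^2+C\sqrt\theta\,m_*^2)\|Y\|^2+m_*^2\|Y_B\|^2\Big].$$

By Lemma 4.1, $\|Y\|^2\le(1+C\gamma m_*^2)N\|y_S\|^2$ and $\|Y_B\|^2\le C\sqrt\theta N\|y_S\|^2$. Take $v_x=\tanh\beta X_x-m_*\xi_x^1$, and use (5.1) and (2.3). We obtain (5.3) with $\kappa_1=1-\frac23m_*^2+C\sqrt\theta\,m_*^2$ and $\kappa_2=4\beta^2\theta^2m_*^2$. This proves the claim.

By (2.1), the expectation over $\Xi^S$ of the last factor in (5.3) is at most $\exp(\beta^2K\kappa_2N\|y_S\|^2/2)$. So on an overwhelming event, the right side of (5.2) is bounded by a random variable whose mean is at most

$$e^{o_\delta N}\int_{\|y_S\|>\tau}e^{\frac{\beta N}2(1-m_*^2/2)\|y_S\|^2}d\mathcal N\le e^{o_\delta N}(4/m_*^2)^{|S|/2}e^{-\beta Nm_*^2\tau^2/8}.$$

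Choose $\delta$ small, sum over $S$ and apply Markov's inequality. ∎

## 6. Interpolation for gaussian patterns

We now replace $\Xi$ by a matrix $G$ whose columns are independent centred gaussian vectors with covariance $\Sigma$. For replicas $(\sigma^i,h^i,y^i)\in\mathcal X$ put

$$R_{ij}=\frac1N(\sigma^i,\Sigma\sigma^j),\qquad P_{ij}=(y^i,y^j).$$

Let $(\bar R_{ij},\bar P_{ij})$ be $(Q,A)$ if $i=j$, and $(q,a)$ otherwise. Let $g'$ be a standard gaussian vector in $\mathbb R^{M-1}$, with $G,g,g'$ independent. For $t\in[0,1]$ consider on $\mathcal X$ the weight

$$\exp\Big(-\tfrac{\beta N}2\|z\|^2+\beta h(\xi^1,\sigma)+U_t\Big)\,d_Nz,$$

$$U_t=\beta\sqrt t\,(\sigma,Gy)+\beta\sqrt{1-t}\,\big[\sqrt a\,(g,\sigma)+\sqrt{Nq}\,(g',y)\big]+(1-t)\frac{\beta N}2(uR_{11}+\chi P_{11}).$$

Let $Z(t)$ be its mass and $\langle\cdot\rangle_t$ the average over independent replicas.

A sequence of deterministic sets $E_N\subset\mathcal X^k$ is *rare at $t$* if, for some $\lambda>0$, $\langle1_{E_N}\rangle_t\le e^{-\lambda N}$ with probability tending to one. Equivalently, $N^{-1}\mathbb E\ln\langle e^{\lambda N1_{E_N}}\rangle_t\to0$ for some $\lambda>0$. The *deviation sets* are

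$$\{|h-m|\ge r\},\quad\{|R_{ij}-\bar R_{ij}|\ge r\},\quad\{|P_{ij}-\bar P_{ij}|\ge r\},\quad\{|\bar F-\mathbb E\nu^{\otimes k}(F)|\ge r\}.$$

Here $r>0$, $\nu=\nu_{m,a,u}$, and $F$ is a local function of $\xi^1$ and of $k$ spin configurations.

**Proposition 6.1.** *We have $N^{-1}\mathbb E\ln Z(1)\to p_{RS}$, and all deviation sets are rare at $t=1$.*

We first treat $t=0$, where $(\sigma,h)$ and $y$ are independent.

**Lemma 6.2.** *All deviation sets are rare at $t=0$. For each $r>0$, with probability tending to one,*

$$\big\langle1_{\{|R_{ij}-\bar R_{ij}|\ge r\}}\big\rangle_0\le e^{-Nr^2/(C\epsilon)},\qquad\big\langle1_{\{|P_{ij}-\bar P_{ij}|\ge r\}}\big\rangle_0\le e^{-\beta Nr^2/(20\theta^2)}.\tag{6.1}$$

*Moreover,*

$$\frac1N\mathbb E\ln Z(0)\to p(m,a,u)-\frac\beta2m^2-\frac\alpha2\ln(1-\chi)+\frac\beta2qu.$$

**Proof.** All estimates below hold with probability tending to one. Spatial averages of $w_x,W_x,e_x$ and of their products are handled by the ergodic theorem for $g$.

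*The vector $y$.* Without the constraint $\|y\|\le\rho$, it is gaussian with mean $\sqrt{q/N}\,g'/(1-\chi)$ and covariance $(\beta N(1-\chi))^{-1}\mathbb 1$. By (2.6), $P_{11}\to A$ and $P_{12}\to a$ in probability. By (3.7), the constraint holds with probability tending to one. On the ball, $P_{ij}$ agrees with a bounded $2\rho$-Lipschitz function. Gaussian concentration and $(1-\chi)/\rho^2\ge1/(2\theta^2)$ give the second bound in (6.1).

*The constraint on $\sigma$.* Let $\nu_h$ be the measure $\nu_\Lambda$ of Lemma 3.3 with parameters $(h,a,u)$. By Lemmas 3.1 and 3.2 and Markov's inequality, $\nu_h(\mathcal S)\ge1/2$ for all $h\in I$. So we may drop the constraint $\sigma\in\mathcal S$ at the cost of a factor $2$ per replica.

*The variable $h$.* Its density on $I$ is then proportional to $e^{Nf_N(h)}$, where $f_N(h)+\beta h^2/2$ is the finite volume pressure of $\nu_h$. By (3.1) and (3.6), $f_N''\le-\beta m_*^2/3$. By Lemma 3.3 and (2.6), $f_N'(m)\to0$. Since $|f_N'|\le3\beta$, we get

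$$\big\langle1_{\{|h-m|\ge r\}}\big\rangle_0\le e^{-N(\beta m_*^2r^2/6-o(1))}.\tag{6.2}$$

*The overlaps.* Let $R$ be $R_{11}$ or $R_{12}$, and let $\nu'=\nu_{h^1}\otimes\nu_{h^2}$. We need three facts.

(a) If $h^1=h^2=m$, then $\nu'(R)\to\bar R$. This follows from Lemma 3.3 and (H2).

(b) The function $f=NR$ satisfies $\delta_x(f)\le4K$. By Lemma 3.2,

$$|\nu'(\nabla_xf\mid\sigma_x=1)|\le4\sum_y|\Sigma(x-y)|\min(1,m_*+e_y).$$

Insert this in (3.3) and use Lemma 3.1. In both cases we obtain $|\partial_{h^i}\nu'(R)|\le C\epsilon m_*$, uniformly in $h^1,h^2$.

(c) By (3.4) and (3.1), $\ln\nu'(e^{\lambda N(R-\nu'(R))})\le C\epsilon\lambda^2N$ for $|\lambda|\le1/(8K)$.

By (a), (b) and (6.2), the event $|\nu'(R)-\bar R|\ge r/2$ has probability at most $e^{-Nr^2/(C\epsilon^2)}$. For $r\le9K\epsilon$ we may take $\lambda$ to be a small multiple of $r/\epsilon$ in (c). This bounds the probability of $|R-\nu'(R)|\ge r/2$ by $2e^{-Nr^2/(C\epsilon)}$.

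For $r>9K\epsilon$ the deviation set is empty. Indeed, on $\mathcal S$ the overlap $R$ is within $4K\epsilon$ of $N^{-1}(\xi^1,\Sigma\xi^1)$, which tends to $\sum_x\Sigma(x)^2$. The number $\bar R$ is within $4K\epsilon$ of that limit, because $\mathbb E\nu(\sigma_0\ne\eta_0)\le\epsilon$. This proves (6.1).

The same three steps apply to $f=N\bar F$, with constants that depend on $F$ and $\beta$. So the remaining deviation sets are rare.

*The free energy.* Cut $\Lambda$ into cubes and average over the position of the grid. Typicality and gaussian concentration give $f_N(m)\to p(m,a,u)-\beta m^2/2$. The integral over $y$ contributes $-\frac\alpha2\ln(1-\chi)+\frac{\alpha\beta q}{2(1-\chi)}$. This proves convergence of $N^{-1}\ln Z(0)$ in probability. Its mean converges as well, by gaussian concentration. ∎

**Proof of Proposition 6.1.** With $C$ as in (6.1), put $v=12C\epsilon$ and $v'=240\theta^2/\beta$. For two replicas define

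$$D(1,2)=\sum_{1\le i\le j\le2}\Big[\frac{(R_{ij}-\bar R_{ij})^2}v+\frac{(P_{ij}-\bar P_{ij})^2}{v'}\Big],\qquad\varphi(t,\lambda)=\frac1N\mathbb E\ln\big\langle e^{\lambda ND(1,2)}\big\rangle_t .$$

The six terms of $D$ are bounded. Hölder's inequality and (6.1), applied on a fine grid of values of $r$, give

$$\varphi(0,2)\to0.\tag{6.3}$$

Put $\Delta_{ij}=\beta^2(R_{ij}-\bar R_{ij})(P_{ij}-\bar P_{ij})$. Then $|\Delta_{11}|$ and $|\Delta_{12}|$ are at most $\kappa D(1,2)$, where

$$\kappa=\beta^2\sqrt{vv'}\le C\theta\sqrt{\beta^3\epsilon}\le\tfrac1{12}$$

by the choice of $\theta$. Gaussian integration by parts gives

$$\frac d{dt}\frac1N\mathbb E\ln Z(t)=\frac12\mathbb E\langle\Delta_{11}-\Delta_{12}\rangle_t-\frac{\beta^2}2(QA-qa).\tag{6.4}$$

Now let $\Psi\ge0$ be a bounded function of $k$ replicas, and put $\psi(t,\lambda)=N^{-1}\mathbb E\ln\langle e^{\lambda N\Psi}\rangle_t$ for $\lambda>0$. Let $\langle\cdot\rangle_{t,\lambda}$ be the average over two independent blocks of $k$ replicas, each tilted by $e^{\lambda N\Psi}$. The same computation gives

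$$\partial_t\psi=\frac12\sum_{i,j\le k}\mathbb E\langle\Delta_{ij}-\Delta_{i,k+j}\rangle_{t,\lambda}-\frac k2\,\mathbb E\langle\Delta_{11}-\Delta_{12}\rangle_t.\tag{6.5}$$

The relative entropy of one tilted block with respect to $\langle\cdot\rangle_t$ has expectation $N(\lambda\partial_\lambda\psi-\psi)$. The marginal of any two of the $2k$ replicas has at most twice the relative entropy of a block. So for $i\ne j$ and any $\lambda'>0$, the entropy inequality yields

$$\lambda'\,\mathbb E\langle D(i,j)\rangle_{t,\lambda}\le2(\lambda\partial_\lambda\psi-\psi)+\varphi(t,\lambda').$$

By Jensen's inequality the same bound holds for the untilted average. Inserting this in (6.5), we find

$$\partial_t\psi\le\frac{(k^2+k)\kappa}{\lambda'}\big[2(\lambda\partial_\lambda\psi-\psi)+\varphi(t,\lambda')\big].\tag{6.6}$$

We use (6.6) twice. First take $k=2$, $\Psi=D$ and $\lambda'=\lambda$. As $\varphi\ge0$, we obtain $\partial_t\varphi\le12\kappa\,\partial_\lambda\varphi\le\partial_\lambda\varphi$. Hence $\varphi(t,2-t)$ is non-increasing in $t$, and

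$$\mathbb E\langle D\rangle_t\le\varphi(t,1)\le\varphi(0,2)\quad\text{for all }t\in[0,1].$$

By (6.3), the first term in (6.4) tends to zero uniformly in $t$. Since $\beta^2(QA-qa)=\beta qu+\chi(\beta a+u)$, Lemma 6.2 gives $N^{-1}\mathbb E\ln Z(1)\to p_{RS}$.

Next take $\Psi=1_{E_N}$ and $\lambda'=1$, and put $c_k=2(k^2+k)\kappa$. Then $\partial_t\psi\le c_k\lambda\partial_\lambda\psi+c_k\varphi(0,2)$. Integration along the curve $t\mapsto\lambda e^{-c_kt}$ gives

$$\psi(1,\lambda e^{-c_k})\le\psi(0,\lambda)+c_k\varphi(0,2).$$

Thus every sequence that is rare at $t=0$ is rare at $t=1$. Lemma 6.2 concludes the proof. ∎

**Remark.** The second use of (6.6) does not require $c_k$ to be small. This is why one region of parameters serves for every number of replicas.

## 7. Comparison with gaussian patterns

We now return to the true patterns. This is the only place where (H3) is used.

**Proposition 7.1.** *For every deviation set $E_N$, the probability $\mathcal Q^{\otimes k}(E_N)$ is negligible. For every $r>0$, the event $|N^{-1}\ln Z-p_{RS}|\le r$ is overwhelming.*

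**Lemma 7.2.** *Fix $L$. Uniformly over probability measures $\pi$ on $[-L,L]^\Lambda$,*

$$\mathbb E\ln\int e^{(t,\eta)/\sqrt N}d\pi(t)-\mathbb E\ln\int e^{(t,g)/\sqrt N}d\pi(t)\to0 .$$

**Proof.** Let $X(t)$ be either of the two exponents. Let $\omega_b$ be the triangular wave of period $4b$ that equals the identity on $[-b,b]$, so that $|\omega_b(x)|\le|x|$. By Jensen's inequality,

$$\Big|\ln\int e^Xd\pi-\ln\int e^{\omega_b(X)}d\pi\Big|\le\int\big|e^X-e^{\omega_b(X)}\big|d\pi\int e^{|X|}d\pi .$$

Both $\eta$ and $g$ satisfy (2.1). So the expectation of the right side tends to zero as $b\to\infty$, uniformly in $N$ and $\pi$.

For fixed $b$, approximate the logarithm uniformly on $[e^{-b},e^b]$ by a polynomial, and then $e^{\omega_b}$ uniformly by a trigonometric polynomial. It remains to compare finitely many quantities of the form

$$\int\mathbb E\,e^{iX(l_1t_1+\dots+l_jt_j)}\,d\pi^{\otimes j},$$

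with fixed real coefficients $l_1,\dots,l_j$. For these the claim is (H3). ∎

**Proof of Proposition 7.1.** For $E\subset\mathcal X^k$ of positive measure, let $Z[E]$ be the mass of $E$ under $k$ copies of (2.2). Let $Z^G[E]$ be the same mass with $\Xi$ replaced by $G$. Thus $Z^G[\mathcal X]=Z(1)$. By gaussian concentration, $\ln Z^G[E]$ has variance $O(N)$, uniformly in $E$.

*Step 1.* Fix $\tau$ and $L$, and let $E\subset\mathcal Y^k$ depend on $N$. We show that on an overwhelming event

$$\big|\ln Z[E]-\mathbb E\ln Z^G[E]\big|\le Ck\beta\tau N.\tag{7.1}$$

Replace each $y^i$ by $[y^i]_L$ in the terms $(\sigma^i,\Xi y^i)$ and $(\sigma^i,Gy^i)$. This changes the two logarithms by at most $k\beta\tau\sqrt N\|\Xi\|$ and $k\beta\tau\sqrt N\|G\|$. We have $\|\Xi\|\le\sqrt{2N}$ on an overwhelming event, and $\mathbb E\|G\|\le C\sqrt N$.

After this truncation, condition on all columns but one. Up to an additive constant, the logarithm has the form considered in Lemma 7.2, with $k\beta L$ in place of $L$. Exchanging the columns one at a time therefore changes its expectation by $o(N)$.

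By (2.1) and Jensen's inequality, the logarithms in Lemma 7.2 have uniformly bounded moments of every order. Hence so do the martingale differences obtained by revealing the columns of $\Xi$. Burkholder's inequality bounds the $2j$-th central moment of the truncated $\ln Z[E]$ by $O(N^j)$. This proves (7.1).

*Step 2.* The law of $G$ is invariant under rotations of $\mathbb R^{M-1}$. So is the law of $y$ under $\mathbb E\langle\cdot\rangle_1$. Hence

$$\mathbb E\big\langle\|y-[y]_L\|^2\big\rangle_1\le\frac N{L^2}\sum_\mu\mathbb E\langle y_\mu^4\rangle_1\le\frac{3N\rho^4}{L^2(M-1)}.$$

For $L$ large, depending on $\tau$, it follows that $\langle1_{\mathcal Y}\rangle_1\ge1/2$ with probability at least $1/2$. By concentration and Proposition 6.1, $N^{-1}\mathbb E\ln Z^G[\mathcal Y]\to p_{RS}$. Since $\tau$ is arbitrary, (7.1) and Proposition 5.3 prove the statement about $Z$.

*Step 3.* Let $E_N$ be a deviation set. We may assume that $E_N\cap\mathcal Y^k$ has positive measure. By Proposition 6.1 and concentration, there is $\lambda>0$, independent of $\tau$ and $L$, such that

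$$\mathbb E\ln Z^G[E_N\cap\mathcal Y^k]\le N(kp_{RS}-\lambda+o(1)).$$

Apply (7.1) to $E_N\cap\mathcal Y^k$ and to $\mathcal Y$, with $\tau$ small compared to $\lambda/(k\beta)$. On an overwhelming event we obtain $Z[E_N\cap\mathcal Y^k]\le e^{-\lambda N/2}Z[\mathcal Y]^k$. The complement of $\mathcal Y^k$ is negligible by Proposition 5.3. ∎

## 8. The replica symmetric solution and limiting Gibbs measures

We can now state the main results. All patterns are random again. Let $\hat m_N^\mu(\sigma)$ be the vector $m_N(\sigma)$ with its $\mu$-th coordinate $m_N^\mu(\sigma)$ deleted.

**Theorem 8.1.** *Let the patterns be independent copies of a centred stationary $\pm1$ field that satisfies (H1)–(H3). There are $\theta,c_0>0$, depending only on $K$, such that the following holds if $M/N\to\alpha$ and*

$$\beta>1,\qquad0<\alpha\le c_0\,m_*^4/\ln(e\beta).$$

*The equations (2.6) have exactly one solution $(m,a,u)$ in $\mathcal D$, and almost surely:*

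*(i) The sets $\pm\mathcal T^\mu$, $\mu\le M$, have total $\mathcal G_N$-mass tending to one, and $N^{-1}\ln Z_N\to p_{RS}$.*

*(ii) Let $\sigma,\sigma'$ be independent samples from $\mathcal G_N^\mu$. Then, in probability and uniformly in $\mu\le M$,*

$$m_N^\mu(\sigma)\to m,\qquad\frac1N(\sigma,\Sigma\sigma')\to q,$$

$$\big(\hat m_N^\mu(\sigma),\hat m_N^\mu(\sigma')\big)\to a,\qquad\|\hat m_N^\mu(\sigma)\|^2\to a+\frac{u-\alpha}\beta .$$

**Theorem 8.2.** *Under the same hypotheses let $\nu=\nu_{m,a,u}$. Almost surely, for every local function $F$ of a pattern and $k$ spin configurations,*

$$\bar F(\xi^\mu,\sigma^1,\dots,\sigma^k)\to\mathbb E\,\nu^{\otimes k}(F)$$

*in $(\mathcal G_N^\mu)^{\otimes k}$-probability, uniformly in $\mu\le M$. Consequently, almost surely and uniformly in $\mu$, the empirical distribution*

$$\frac1N\sum_{x\in\Lambda}\delta_{(T_x\xi^\mu,\;T_x\mathcal G_N^\mu)}$$

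*converges weakly to the law of $(\eta,\nu)$. Here $\xi^\mu$ and $\mathcal G_N^\mu$ are extended outside $\Lambda$ in an arbitrary way.*

**Remark.** For independent entries, (ii) gives the limits of Theorem 8.5 of [BG1]. The sites are then exchangeable, so the marginal on a fixed finite set has the same law as its translates inside $\Lambda$. Thus Theorem 8.2 gives the convergence in law of Theorem 8.15 of [BG1].

**Remark.** Let $\alpha\downarrow0$ at fixed $\beta$. Then $(m,a,u)\to(m_*,0,0)$, and the continuity in Lemma 3.3 gives

$$\frac a\alpha\to\frac{m_*^2\sum_x\Sigma(x)^2}{\big(1-\beta(1-m_*^2)\big)^2}.$$

So to leading order the correlations multiply the noise variance of [AGS] by $\sum_x\Sigma(x)^2$. For the Markov chain this factor is $(1+p^2)/(1-p^2)$.

**Proof of Theorems 8.1 and 8.2.** Fix any solution of (2.6) in $\mathcal D$. We first freeze $\xi^1$ to a typical sequence and pass from $\mathcal Q$ to $\mathcal G_N^1$.

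Let $\mathcal B'$ be the ball of radius $\rho/8$ around $m_*e^1$. By Proposition 7.1, Lemma 5.2 and (3.7), $\mathcal Q(z\notin\mathcal B')$ is negligible. Suppose that $\sigma\notin\mathcal T^1$, and translate $\mathcal B'$ by $\rho/8$ in the direction from its centre to $m_N(\sigma)$. The ball stays in $\mathcal B$, and $\|z-m_N(\sigma)\|^2$ decreases by at least $5\rho^2/64$ at each of its points. Therefore

$$\mathcal Q(\sigma\notin\mathcal T^1,\ z\in\mathcal B')\le e^{-5\beta N\rho^2/128},$$

and $\mathcal Q(\sigma\notin\mathcal T^1)$ is negligible.

On the other hand, $\|\zeta\|\le\rho/4$ except with exponentially small probability. For $\sigma\in\mathcal T^1$ this bound implies $m_N(\sigma)+\zeta\in\mathcal B$. So $\mathcal Q$ is at negligible total variation distance from the law of $(\sigma,m_N(\sigma)+\zeta)$, with $\sigma$ drawn from $\mathcal G_N^1$.

In the limit, the noise $\zeta$ adds $\alpha/\beta$ to $P_{11}$ and does not affect $h$ or $P_{12}$. Proposition 7.1 thus gives the limits in (ii) and the limit of $\bar F$ for $\mu=1$. For each tolerance, they hold on an overwhelming event.

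Next we make this uniform in the pattern. Let $\mathcal A_N$ be the set of configurations in which the frequency of every configuration on a cube of side at most $\ell_N$ is within $1/\ell_N$ of its probability. If $\ell_N\uparrow\infty$ slowly enough, (H1) shows that $\{\xi^1\in\mathcal A_N\}$ is overwhelming. Every sequence chosen from the sets $\mathcal A_N$ is typical.

Fix one of the assertions and a tolerance, and choose $\xi^1\in\mathcal A_N$ so that the conditional probability of failure is largest. By what we have shown, this probability is $O(N^{-3})$. The patterns are exchangeable, so the probability of failure for some $\mu\le M$ is $O(N^{-2})$. The Borel–Cantelli lemma gives (ii) and the first part of Theorem 8.2. It also shows that $N^{-1}\ln Z^{(\mu)}\to p_{RS}$ almost surely and uniformly in $\mu$, where $Z^{(\mu)}$ is the analogue of $Z$ for the $\mu$-th pattern.

By Proposition 5.1, almost surely $Z^{(1)}\le Z_N\le4\sum_\mu Z^{(\mu)}$ for large $N$. Hence $N^{-1}\ln Z_N\to p_{RS}$. Proposition 5.1 and the bound $\|\zeta\|\le\rho/4$ also give the first statement of (i).

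The limits in (ii) determine $m$, $a$ and $u$. Since the solution we started from was arbitrary, it is unique.

Finally, the maps $(\eta,\nu)\mapsto\nu^{\otimes k}(F(\eta,\cdot))$ form an algebra of continuous functions that separates points. By the Stone–Weierstrass theorem, the convergence of the averages $\bar F$ implies that of the empirical distribution. ∎

**Corollary 8.3.** *Assume the hypotheses of Theorem 8.1. If $\Sigma(x)=0$ for all $x\ne0$, then $m$, $q$ and $r=a/\alpha$ solve the equations of [AGS], and*

$$\nu=\bigotimes_x\frac{e^{\beta\sigma_x(m\eta_x+\sqrt{\alpha r}\,g_x)}}{2\cosh\beta(m\eta_x+\sqrt{\alpha r}\,g_x)}$$

*with independent standard gaussian variables $g_x$. This holds even if the entries of a pattern are dependent. If $\Sigma(x)\ne0$ for some $x\neq0$, then almost surely $\nu$ has a trivial tail field and is not a product measure.*

**Proof.** The first statement is read off from (2.4)–(2.6). For the second, a unique Gibbs measure has a trivial tail field. Given all other spins, the weights $\nu_{\pm\pm}$ of $(\sigma_0,\sigma_x)$ satisfy

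$$\frac{\nu_{++}\nu_{--}}{\nu_{+-}\nu_{-+}}=e^{4\beta u\Sigma(x)}.$$

This differs from one, because $u\ge\alpha>0$. Under a product measure the two spins would be conditionally independent. ∎

Thus for correlated patterns the overlaps concentrate and the limiting retrieval state is pure, but its spins are dependent. It remains open for these patterns how far replica symmetry extends beyond (1.1), and what replaces the effective model once it is broken.
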